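\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\bq}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\setq}{\mathscr{Q}^{+}}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\sety}{\mathscr{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\barq}{\overline{Q}}
\newcommand{\barx}{\overline{X}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{$\alpha$-robust utility maximization with intractable claims at a random maturity: A dynamic quantile approach}
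\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantile method replaces a portfolio by the distribution of its wealth at one date. We extend it, in the Black--Scholes market, to all dates at once. A family of distributions is a limit of marginals of nonnegative wealth processes, with withdrawals allowed, if and only if its quantile functions satisfy an explicit family of linear inequalities. For finitely many dates no limit is needed. We apply this to an $\alpha$-robust investor whose claim has unknown dependence with the market and matures at a random time independent of the market. Let $\alpha\in[0,1]$, let the claim be bounded, and let the utility belong to a class containing the weighted exponential ones. For every law of the maturity, this generally non-concave problem has the same value as a concave quantile program. If the maturity has a bounded density before the horizon and positive mass at the horizon, there is exactly one optimal portfolio. It is given by the unique solution of a forward--backward system whose drift depends on the rank of wealth. Two examples show that convexity can fail when the market price of risk is random, and that an optimal portfolio need not exist without the density assumption.
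\end{abstract}

\section{Introduction}\label{sec:intro}

In the model of Merton \cite{M69}, an investor with capital $x_0$ trades continuously so as to maximize expected utility. Much of the later theory keeps the market and changes the criterion. When the criterion depends only on the distribution of terminal wealth, one can often work with the quantile function $Q$ of that distribution. The reason is that, in a complete market with an atomless pricing kernel $\rho$, the capital $x_0$ suffices to generate $Q$ exactly when
\begin{equation}\label{static}
\int_0^1 Q(p)\,Q_\rho(1-p)\dd p\le x_0 .
\end{equation}
This constraint is linear in $Q$, so many problems that are not concave in the portfolio become concave programs. It concerns one date only. Three lines of work lead to the question of what replaces it when wealth matters at many dates.

\begin{description}
\item[Quantile Formulation.] The constraint \eqref{static} goes back to Dybvig \cite{D88}. It was developed into a method by Schied \cite{S04}, Jin and Zhou \cite{JZ08}, He and Zhou \cite{HZ11} and Xu \cite{X16}, among others. Bernard and Sturm \cite{BS} study incomplete markets, again at a single date.

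\item[Intractable Claims.] Hou and Xu \cite{HX16} introduced claims whose distribution is known and whose dependence with the market is not. Li, Xu and Zhou \cite{LXZ23} maximize expected utility under the worst dependence. Chen and Xu \cite{CX26} give weight $\alpha$ to the best dependence and $1-\alpha$ to the worst. They show that this criterion is concave in $Q$, and they characterize the optimal quantile, when it exists, by a system of variational inequalities. In these papers the claim falls due at a known date.

\item[Uncertain Horizons.] Concave expected utility at a random time is treated by Bouchard and Pham \cite{BP04} and Blanchet-Scalliet et al.\ \cite{BEJM08}. Dehm, Nguyen and Stadje \cite{DNS} consider non-concave utilities at finitely many possible dates and show that concavification fails. All these criteria are linear in the laws of wealth.
\end{description}

Inheritances and insurance liabilities, which are standard examples of intractable claims, rarely fall due at a known date. We therefore let the claim $\vartheta$ mature at a random time $\tau\le T$, independent of the market, and maximize
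\begin{equation}\label{Jdef}
J_\alpha(\pi):=(1-\alpha)\inf_{Y}\E\big[u(X^\pi(\tau)+Y)\big]+\alpha\sup_{Y}\E\big[u(X^\pi(\tau)+Y)\big].
\end{equation}
Here $X^\pi$ is the wealth generated by the portfolio $\pi$, and $Y$ ranges over all random variables with $(\tau,Y)\sim(\tau,\vartheta)$. This criterion is not an expectation, and in general it is not concave in $\pi$. Nor can one rearrange wealth date by date, because changing it at one date changes it at the others.

We work in the Black--Scholes market, with a bounded claim and a utility satisfying the growth condition \eqref{util}. That condition covers the weighted exponential utilities of \cite{CX26}. The results are as follows.

\begin{enumerate}
\item \textbf{A Dynamic Budget Constraint.} Let $\rho(\cdot)$ be the pricing kernel process and $Q_t$ the quantile of wealth at time $t$. We show that \eqref{static} is replaced by
\begin{equation}\label{introbudget}
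\int_0^1 Q_t(p)\,Q_{\eta\rho(t)/\rho(s)}(1-p)\dd p\le\int_0^1 Q_s(p)\,Q_{\eta}(1-p)\dd p
\end{equation}
for all $s<t$ and all random variables $\eta\ge0$ independent of the market. These inequalities characterize the marginals of nonnegative wealth processes with withdrawals: exactly at finitely many dates (Proposition~\ref{finite}), and up to limits on all of $[0,T]$ (Theorem~\ref{flows}). They are linear in the whole family $(Q_t)$.

\item \textbf{Quantile Reformulation.} For every $\alpha\in[0,1]$ and every law of $\tau$, the supremum of \eqref{Jdef} is the value of a concave program. That program has an essentially unique solution (Theorem~\ref{program}).

\item \textbf{The Optimal Portfolio.} Suppose that $\tau$ has a bounded density on $(0,T)$ and positive mass at $T$. Then the first-order conditions have exactly one solution, and it gives the only optimal portfolio (Theorem~\ref{main}). At each date $t<T$ with $\bp(\tau\le t)>0$, the optimal wealth is path dependent. In particular it is not anticomonotonic with the pricing kernel, which is the property on which the one-date method rests.

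\item \textbf{Limits of the Method.} Convexity of the attainable quantiles can fail in a complete market with a random market price of risk. Without the density assumption, an optimal portfolio may fail to exist.
\end{enumerate}

Our market is more special than that of \cite{CX26}, where the coefficients may be random; the first example explains why a restriction is needed. For $\tau\equiv T$, Theorem~\ref{main} gives, in our market, the existence of the optimizer and of the multiplier presupposed there, with no regularity of the bounded claim.

Several ideas come from earlier work. Without a risk premium, \eqref{introbudget} is the stochastic order condition in the theorems of Strassen \cite{S65} and Kellerer \cite{K72} on processes with given marginals, and our sufficiency proof is a separation argument like Strassen's. The difference between the two sides of \eqref{introbudget} is a multiplicative analogue of the Bass functional of Backhoff-Veraguas, Schachermayer and Tschiderer \cite{BST}. Multiplier processes of the form \eqref{mult} appear in \cite{BP04,BEJM08,DNS}, and the use of Schauder's theorem for forward--backward systems is familiar from mean field games \cite{CD18}. Our proof of global optimality restarts the multiplier at the rank of a competing wealth process along finer and finer grids (Proposition~\ref{integrated}).

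Section~\ref{sec:pf} sets up the model. Section~\ref{sec:qf} proves the budget constraint and the reformulation, and Section~\ref{sec:sol} finds the optimal portfolio. Section~\ref{sec:ex} contains the two examples, and Section~\ref{sec:con} lists what remains open.

\paragraph{Notations and Conventions.}
We write $F_X$ for the distribution function of $X$, $Q_X$ for its right-continuous quantile, and $\sim$ for equality in law. The set of nonnegative, non-decreasing, right-continuous functions on $(0,1)$ is $\setq$. The set of nonnegative non-increasing functions on $(0,1)$ is $\sety$. We put $\ip{f_1}{f_2}:=\int_0^1f_1f_2\dd p$.

If $\zeta$ is uniform on $(0,1)$ and independent of $X$, then $U:=(1-\zeta)F_X(X-)+\zeta F_X(X)$ is uniform and $X=Q_X(U)$ almost surely \cite{R09}. We call $U$ a \emph{rank} of $X$. When $X$ is atomless, $U=F_X(X)$. The constant $C$ may change from line to line.

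\section{Problem Formulation}\label{sec:pf}

Fix $T>0$ and a probability space $(\Omega,\mathbb F,\bp)$. It carries an $m$-dimensional Brownian motion $W$ with augmented filtration $\{\BF_t\}$, and a random time $\tau\in(0,T]$ that is independent of $W$ and has law $\kappa$. It also carries a sequence of independent uniform variables, independent of $(W,\tau)$. We use these to form ranks; portfolios may not depend on them. Adding them to the filtration at time zero preserves the Brownian and (super)martingale properties used below.

\subsection{Financial Market Model}

There are one bond and $m$ stocks, with constant coefficients. The volatility matrix $\sigma$ is invertible, and the market price of risk $\theta\in\R^m$ is nonzero. All amounts, including the argument of the utility function, are measured in units of the bond. We choose the unit of time so that $|\theta|=1$. Then $B:=\theta^\top W$ is a standard Brownian motion. The pricing kernel and its non-increasing rearrangement are
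\[
\rho(t):=e^{-B(t)-t/2},\qquad \varrho_t(p):=Q_{\rho(t)}(1-p).
\]
The risk-neutral measure $\bq$ has density $\rho(T)$.

\medskip\noindent\textbf{Admissible Portfolios.}
Fix $x_0>0$. An $\{\BF_t\}$-progressive process $\pi$ is \emph{admissible} if $\int_0^T|\pi|^2\dd t<\infty$ almost surely and
\[
X^\pi(t):=x_0+\int_0^t\pi(s)^\top\sigma\,\big(\theta\dd s+\dd W(s)\big)\ge0,\qquad t\in[0,T].
\]
A \emph{wealth process with withdrawals} is a nonnegative process $X=X^\pi-A$, where $\pi$ is admissible and $A$ is adapted, right-continuous and non-decreasing, with $A(0)=0$.

We use three standard facts \cite{KS98}. The process $\rho X^\pi$ is a local martingale. The process $\rho X$ is a supermartingale for every wealth process with withdrawals. Every $\BF_t$-measurable $H\ge0$ with $\E[\rho(t)H]<\infty$ can be replicated, with value $\E[\rho(t)H\mid\BF_s]/\rho(s)$ at time $s\le t$.

\subsection{Investment Problem}

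At time zero the investor commits to an admissible portfolio, which she follows until $\tau$. She then receives the claim $\vartheta$. She knows the joint law of $(\tau,\vartheta)$ and nothing else about the claim. Given $\alpha\in[0,1]$, her problem is
\begin{equation}\label{problem}
\sup_{\pi}J_\alpha(\pi),
\end{equation}
with $J_\alpha$ as in \eqref{Jdef}.

\medskip\noindent\textbf{Intractable Claim Specification.}
The claim takes values in a compact interval $[v_-,v_+]$. Its conditional quantile given $\tau=t$ is $q(t,\cdot)$, chosen jointly Borel and with values in $[v_-,v_+]$. No continuity is assumed. A claim that lapses if it has not arrived before $T$ corresponds to $q(T,\cdot)=0$.

\medskip\noindent\textbf{Utility Specification.}
The function $u$ is strictly concave and continuously differentiable on $[v_-,\infty)$. There are $c\ge1$, $\gamma\in(0,1)$ and a continuous, convex, strictly decreasing function $g:[0,\infty)\to(0,\infty)$ such that
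\begin{equation}\label{util}
g(x)/c\le u'(x+v)\le c\,g(x),\qquad g(x)\le c(1+x)^{-\gamma},
\end{equation}
for all $x\ge0$ and $v\in[v_-,v_+]$. A weighted exponential utility is $u(x)=-\int e^{-ax}\,\nu(\mathrm{d}a)$, where $\nu\ne0$ is a finite measure with compact support in $(0,\infty)$. It satisfies \eqref{util} with $g=u'$. If $v_->0$, power and logarithmic utilities satisfy it with $g(x)=u'(1+x)$.

\medskip
To see that \eqref{problem} need not be concave, take $\alpha=1$, $\tau\equiv T$ and a non-constant claim with $x_0+\E[\vartheta]-\vartheta\ge0$. Choose two distinct payoffs that have the law of this variable and are independent of $\rho(T)$. Each costs $x_0$ and is valued at $u(x_0+\E[\vartheta])$. Their average has the same mean and a smaller variance, so it cannot offset the claim exactly. By Jensen's inequality it is valued at strictly less.

\section{Quantile Formulation}\label{sec:qf}

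A \emph{flow} is a family $Q=(Q_t)_{t\in[0,T]}$ in $\setq$. The flow of a process $X$ is $(Q_{X(t)})$. We say that flows $Q^n$ \emph{converge} to $Q$ if $Q^n_t\to Q_t$ almost everywhere for every $t$. This is weak convergence of the laws at every date.

\subsection{The Criterion in Terms of Quantiles}

We recall the rearrangement inequalities of Hardy--Littlewood and Lorentz; see \cite{JZ08} and \cite{L53}.

\begin{lemma}\label{rearr}
Let $X\ge0$.
\begin{enumerate}
\item[(i)] If $Y\ge0$, then $\E[XY]\ge\int_0^1Q_X(p)Q_Y(1-p)\dd p$. If $Y$ is atomless and the two sides are finite and equal, then $X=Q_X(1-F_Y(Y))$.
\item[(ii)] If $Y$ takes values in $[v_-,v_+]$, then
\[
\int_0^1u\big(Q_X(p)+Q_Y(p)\big)\dd p\le\E[u(X+Y)]\le\int_0^1u\big(Q_X(p)+Q_Y(1-p)\big)\dd p .
\]
\end{enumerate}
\end{lemma}

The next lemma is the representation of \cite{CX26}, applied conditionally on $\tau$.

\begin{lemma}\label{repr}
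If $Q$ is the flow of $X^\pi$, then
\begin{equation}\label{calJ}
J_\alpha(\pi)=\calJ(Q):=\int_{(0,T]}\int_0^1V(t,Q_t(p),p)\dd p\,\kappa(\mathrm{d}t),
\end{equation}
where $V(t,x,p):=(1-\alpha)u(x+q(t,p))+\alpha u(x+q(t,1-p))$. Moreover:
\begin{enumerate}
\item[(V1)] $V$ is Borel, $V(\cdot,0,\cdot)$ is bounded, and $V(t,\cdot,p)$ is strictly concave and continuously differentiable on $[0,\infty)$;
\item[(V2)] $g(x)/c\le V_x(t,x,p)\le c\,g(x)$;
\item[(V3)] for each $t$ there is a countable set such that $V_x(t,\cdot,\cdot)$ is continuous at $(x,p)$ whenever $p$ is outside that set.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\tau=t$, the variables $X^\pi(\tau)$ and $Y$ have quantiles $Q_t$ and $q(t,\cdot)$. Apply Lemma~\ref{rearr}(ii) conditionally. If $U$ is a rank of $X^\pi(\tau)$ under its conditional law given $\tau$, the two bounds are attained by $Y=q(\tau,U)$ and $Y=q(\tau,1-U)$. Properties (V1) and (V2) follow from the utility specification. In (V3), exclude the jump points of $p\mapsto q(t,p)$ and $p\mapsto q(t,1-p)$.
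\end{proof}

The rest of this section and Section~\ref{sec:sol} use only \eqref{calJ} and (V1)--(V3). They therefore also cover, for example, time averages of rank-dependent utilities: $V(t,x,p)=u(x)w'(1-p)$, with $u$ weighted exponential and $w'$ positive and continuous on $[0,1]$.

\subsection{A Dynamic Budget Constraint}

For $y\in\sety$, let $R_ty\in\sety$ be the non-increasing rearrangement of $y(U)\rho(t)$, where $U$ is uniform and independent of $W$. Then $R_t1=\varrho_t$ and $R_sR_t=R_{s+t}$. The inequality \eqref{introbudget} reads
\begin{equation}\label{budget}
\ip{R_{t-s}y}{Q_t}\le\ip{y}{Q_s}\qquad\text{for all }y\in\sety,
\end{equation}
with the value $+\infty$ allowed. Let $\seta$ be the set of flows that satisfy $Q_0\equiv x_0$ and \eqref{budget} for all $0\le s<t\le T$.

\begin{prop}\label{finite}
The flow of every wealth process with withdrawals belongs to $\seta$. Conversely, let $0=t_0<\dots<t_n\le T$, and let $Q_{t_j}\in\setq$ with $Q_0\equiv x_0$. If \eqref{budget} holds for each pair of consecutive dates, then some wealth process with withdrawals has quantile $Q_{t_j}$ at time $t_j$ for every $j$.
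\end{prop}

\begin{proof}
Let $X$ be a wealth process with withdrawals, with flow $Q$, and let $U$ be a rank of $X(s)$. Then $U$ is independent of $\rho(t)/\rho(s)$. The supermartingale property and Lemma~\ref{rearr}(i) give
\[
\ip{y}{Q_s}=\E[y(U)X(s)]\ge\E\Big[y(U)\frac{\rho(t)}{\rho(s)}X(t)\Big]\ge\ip{R_{t-s}y}{Q_t}.
\]

For the converse it suffices to pass from one date $s$ to the next date $t$. Let $\Pi$ be the set of laws of triples $(U,\hat\rho,H)$ in which $U$ is uniform, $\hat\rho\sim\rho(t-s)$ is independent of $U$, and $H$ has quantile $Q_t$. This set is convex and weakly compact.

Let $f\ge0$ be continuous with compact support in $(0,1)$, and let $y\in\sety$ be its non-increasing rearrangement. Choose $H$ anticomonotonic with $f(U)\hat\rho$. By \eqref{budget} and Lemma~\ref{rearr}(i), this element of $\Pi$ satisfies
\[
\E[f(U)\hat\rho H]=\ip{R_{t-s}y}{Q_t}\le\ip{y}{Q_s}\le\ip{f}{Q_s}<\infty .
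\]
For $N\ge1$, the function
\[
\Phi_N(P,f):=\E^{P}\big[f(U)\min\{\hat\rho H,N\}\big]-\ip{f}{Q_s}
\]
is finite, affine in each variable and continuous in $P\in\Pi$. For such a function, Fan's minimax theorem \cite{F53} gives $\min_P\sup_f\Phi_N=\sup_f\min_P\Phi_N$. We have just seen that the right side is at most zero. Hence the closed sets $\{P\in\Pi:\sup_f\Phi_N(P,f)\le0\}$ are nonempty. They decrease in $N$, so they have a common element. Under that law, monotone convergence yields
\[
\E[\hat\rho H\mid U]\le Q_s(U).
\]

Let $G(x,\cdot)$ be the conditional quantile of $H$ given $Q_s(U)=x$. Since $\hat\rho$ is independent of $Q_s(U)$, Lemma~\ref{rearr}(i) gives $\ip{\varrho_{t-s}}{G(x,\cdot)}\le x$ for almost every $x$ under the law of $Q_s(U)$. Now suppose that the wealth $X(s)$ has quantile $Q_s$. The $\BF_t$-measurable payoff
\[
G\Big(X(s),\,1-F_{\rho(t-s)}\big(\rho(t)/\rho(s)\big)\Big)
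\]
has quantile $Q_t$. Its price at time $s$ is $\ip{\varrho_{t-s}}{G(X(s),\cdot)}\le X(s)$. Replicate it, keep the surplus in the bond, and withdraw the surplus at time $t$.
\end{proof}

\begin{lemma}\label{compact}
\begin{enumerate}
\item[(i)] Every sequence in $\seta$ has a subsequence converging to an element of $\seta$.
\item[(ii)] For each $Q\in\seta$ there is a countable set $D\subset[0,T]$ with the following property. If $Q^n\in\seta$ and, for each $t\in D$, $Q^n_t=Q_t$ for all large $n$, then $Q^n\to Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q\in\seta$ and $a\in(0,1)$. Taking $s=0$ and $y\equiv1$ in \eqref{budget} gives $\ip{\varrho_t}{Q_t}\le x_0$. Hence $Q_t(a)\le x_0/\int_a^1\varrho_t\dd p\le C_a$, with $C_a$ independent of $t$ and $Q$. Put
\[
\varphi_{s,a}(t):=\ip{R_{t-s}\one_{(0,a)}}{Q_t}=\int_0^a\varrho_{t-s}(p/a)\,Q_t(p)\dd p,\qquad t\in[s,T].
\]
By \eqref{budget} and the semigroup property, $\varphi_{s,a}$ is non-increasing. It takes values in $[0,C_a]$, and
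\begin{equation}\label{close}
\Big|\varphi_{s,a}(t)-\int_0^aQ_t(p)\dd p\Big|\le C_a\,\E|\rho(t-s)-1| .
\end{equation}

(i) Write $\varphi^n_{s,a}$ for the functions associated with $Q^n\in\seta$. By Helly's theorem and a diagonal argument, we may assume that $\varphi^n_{s,a}(t)$ converges for all rational $s,a$ and all $t\ge s$. Letting $s\uparrow t$ in \eqref{close} shows that $\int_0^aQ^n_t\dd p$ converges for every $t$ and every rational $a$. These functions of $a$ are convex and locally uniformly Lipschitz. Their derivatives $Q^n_t$ therefore converge almost everywhere to some $Q_t\in\setq$.

If $y\in\sety$ is bounded and vanishes near $1$, then $R_{t-s}y$ is integrable and vanishes near $1$. For such $y$, \eqref{budget} passes to the limit by dominated convergence. A general $y$ is the increasing limit of the functions $\min\{y,j\}\one_{(0,1-1/j)}$, whose images under $R_{t-s}$ increase to $R_{t-s}y$ almost everywhere. So $Q\in\seta$ by monotone convergence.

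(ii) Let $D$ consist of $T$, the rational dates, and the discontinuity points of the functions $\varphi_{s,a}$ with rational $s,a$. Then $\varphi^n_{s,a}\to\varphi_{s,a}$ on $D\cap[s,T]$, and hence on $[s,T]$ by monotonicity. As in (i), \eqref{close} gives $Q^n\to Q$.
\end{proof}

\begin{thm}[Marginals of Wealth Processes]\label{flows}
In the Black--Scholes market of Section~\ref{sec:pf}, a flow is a limit of flows of wealth processes with withdrawals if and only if it belongs to $\seta$. The set of these limits is convex and sequentially compact.
\end{thm}

\begin{proof}
($\Longrightarrow$) This follows from Proposition~\ref{finite} and Lemma~\ref{compact}(i).

($\Longleftarrow$) Let $Q\in\seta$, and enumerate the set $D$ of Lemma~\ref{compact}(ii). By Proposition~\ref{finite}, some wealth process with withdrawals has a flow $Q^n\in\seta$ that agrees with $Q$ at the first $n$ dates of $D$. Then $Q^n\to Q$.

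The set $\seta$ is convex because \eqref{budget} is linear, and it is sequentially compact by Lemma~\ref{compact}(i).
\end{proof}

\subsection{Quantile Reformulation}

\begin{thm}[Dynamic Quantile Formulation]\label{program}
Under the assumptions of Section~\ref{sec:pf}, for every $\alpha\in[0,1]$ and every law $\kappa$ on $(0,T]$,
\begin{equation}\label{concave}
\sup_\pi J_\alpha(\pi)=\max_{Q\in\seta}\calJ(Q).
\end{equation}
The right side is a concave program, and its maximizer is unique up to a $\kappa$-null set of dates. If $\kappa$ has finite support, the left side is attained.
\end{thm}

\begin{proof}
By (V1), (V2) and \eqref{util}, $|V(t,x,p)|\le C(1+x^{1-\gamma})$. Fix $\delta\in(1-\gamma,1)$. For $Q\in\seta$, H\"older's inequality gives
\[
\int_0^1Q_t(p)^\delta\dd p\le\ip{\varrho_t}{Q_t}^\delta\,\Big(\E\big[\rho(t)^{-\delta/(1-\delta)}\big]\Big)^{1-\delta}\le C .
\]
Thus the inner integral in \eqref{calJ} is bounded on $\seta$. By uniform integrability it converges along convergent sequences in $\seta$. It is Borel in $t$, because every element of $\seta$ is a limit of flows of right-continuous processes. So $\calJ$ is well defined and sequentially continuous on $\seta$, and it has a maximizer by Theorem~\ref{flows}. Concavity and uniqueness follow from (V1) and the convexity of $\seta$.

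The inequality $\le$ in \eqref{concave} follows from Lemma~\ref{repr} and Proposition~\ref{finite}. For the reverse inequality, approximate the maximizer by flows of processes $X^{\pi_n}-A_n$, using Theorem~\ref{flows}. Dropping the withdrawals $A_n$ does not lower the criterion, since $V_x>0$. If $\kappa$ has finite support, Proposition~\ref{finite} matches the maximizer exactly on that support.
\end{proof}

\section{Optimal Solution}\label{sec:sol}

Theorem~\ref{program} does not say that the optimal flow comes from a portfolio. In this section we prove that it does, and identify the portfolio, under the following assumption.

\medskip\noindent\textbf{Maturity Specification.}
The law of $\tau$ is
\begin{equation}\label{maturity}
\kappa(\mathrm{d}t)=k(t)\dd t+\kappa_T\,\delta_T(\mathrm{d}t),\qquad k\text{ bounded and Borel},\quad\kappa_T>0 .
\end{equation}
This holds if $\tau$ is the minimum of $T$ and an arrival time with bounded hazard rate. The case $k\equiv0$ is that of a fixed maturity.

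\subsection{The Budget Constraint in Integrated Form}

Let $\lambda>0$, and let $\beta\ge0$ be a bounded Borel function on $[0,T]\times\R$. By Zvonkin's theorem \cite{Z74}, the equation
\begin{equation}\label{sde}
\mathrm{d}Z(t)=\big(\tfrac12+\beta(t,Z(t))\big)\dd t+\dd B(t)
\end{equation}
has a pathwise unique strong solution from any initial time and value, and the solution is Markov. We write $Z^{t,z}$ for the solution started at $(t,z)$, and $Z:=Z^{0,0}$.

By Girsanov's theorem, the law of $Z^{t,z}$ under either $\bp$ or $\bq$ is equivalent to that of a Brownian motion started at $(t,z)$. Every positive or negative moment of the density is bounded in terms of $T$ and $\|\beta\|_\infty$. In particular, the Cauchy--Schwarz inequality gives
\begin{equation}\label{girs}
C^{-1}\,\bp(B(t)\in E)^2\le\bp(Z(t)\in E)\le C\,\bp(B(t)\in E)^{1/2}
\end{equation}
for Borel sets $E$. So for $t>0$ the distribution function $F(t,\cdot)$ of $Z(t)$ is continuous and strictly increasing. Let $z_t$ be its inverse, and $z_0:=0$. Changing $\beta$ on a Lebesgue null set does not change the solutions of \eqref{sde}.

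The multiplier process $\Lambda:=\lambda e^{-Z}$ satisfies
\begin{equation}\label{mult}
\frac{\Lambda(t)}{\rho(t)}=\lambda\exp\Big(-\int_0^t\beta(s,Z(s))\dd s\Big)=\lambda-\int_0^t\frac{\beta(s,Z(s))\Lambda(s)}{\rho(s)}\dd s .
\end{equation}
As functions of the rank $p$ of $Z(t)$, the variables $\Lambda(t)$ and $\beta(t,Z(t))\Lambda(t)$ are
\[
y_t(p):=\lambda e^{-z_t(p)},\qquad b_t(p):=\beta(t,z_t(p))\,y_t(p).
\]
The function $b_t$ need not be monotone, so Lemma~\ref{rearr} does not apply to it. The following inequality holds nevertheless.

\begin{prop}\label{integrated}
Let $X\ge0$ be a self-financing wealth process with any initial capital, and let $Q$ be its flow. For every $S\in(0,T]$,
\begin{equation}\label{dynHL}
\ip{y_S}{Q_S}+\int_0^S\ip{b_t}{Q_t}\dd t\le\lambda X(0).
\end{equation}
Equality holds if $\rho X$ is a martingale and each $X(t)$ is a non-decreasing function of $Z(t)$.
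\end{prop}

\begin{proof}
The process $\Lambda/\rho$ has finite variation, and $\rho X$ is a local martingale. By \eqref{mult}, $\Lambda X+\int_0^\cdot\beta(t,Z)\Lambda X\dd t$ is a nonnegative local martingale. Therefore
\begin{equation}\label{super}
\E[\Lambda(S)X(S)]+\int_0^S\E\big[\beta(t,Z(t))\Lambda(t)X(t)\big]\dd t\le\lambda X(0).
\end{equation}
If $\rho X$ is a martingale, multiply \eqref{mult} at time $S$ by $\rho(S)X(S)$ and take expectations. This gives equality in \eqref{super}. If each $X(t)$ is a non-decreasing function of $Z(t)$, the left sides of \eqref{super} and \eqref{dynHL} coincide. This proves the last assertion.

For a general $X$, put $t_j:=jS/n$ and let $U_j$ be a rank of $X(t_j)$. On $[t_j,t_{j+1})$, let $Z^n$ solve \eqref{sde} with $Z^n(t_j)=z_{t_j}(U_j)$, and put $\Lambda^n:=\lambda e^{-Z^n}$. The starting value has the law of $Z(t_j)$ and is independent of later Brownian increments. Hence $Z^n(t)\sim Z(t)$ for every $t<S$, and $Z^n(t_{j+1}-)\sim Z(t_{j+1})$. The argument for \eqref{super}, applied on this interval, gives
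\[
\E\big[\Lambda^n(t_{j+1}-)X(t_{j+1})\big]+\int_{t_j}^{t_{j+1}}\E\big[\beta(t,Z^n(t))\Lambda^n(t)X(t)\big]\dd t\le\ip{y_{t_j}}{Q_{t_j}} .
\]
By Lemma~\ref{rearr}(i), the first term is at least $\ip{y_{t_{j+1}}}{Q_{t_{j+1}}}$. All these quantities are finite, by induction on $j$. Summing over $j$ yields
\begin{equation}\label{grid}
\ip{y_S}{Q_S}+\int_0^S\E\big[\beta(t,Z^n(t))\Lambda^n(t)X(t)\big]\dd t\le\lambda X(0).
\end{equation}

Fix $t\in(0,S)$, and let $s_n$ be the last grid point not exceeding $t$. Since $\beta$ is bounded and $B$ and $X$ are continuous, $Z^n(t)-Z^n(s_n)\to0$ and $X(t)-X(s_n)\to0$ almost surely. The pair $(Z^n(s_n),X(s_n))$ has the law of $(z_{s_n}(U),Q_{s_n}(U))$ for a uniform $U$. It follows that
\[
(Z^n(t),X(t))\longrightarrow(z_t(U),Q_t(U))\quad\text{in law}.
\]
The law of $Z^n(t)$ does not depend on $n$. We may therefore approximate $z\mapsto\lambda e^{-z}\beta(t,z)$ by bounded continuous functions in $L^1$ of that law. For every $N$ this gives
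\[
\E\big[\beta(t,Z^n(t))\Lambda^n(t)\min\{X(t),N\}\big]\longrightarrow\ip{b_t}{\min\{Q_t,N\}} .
\]
Thus the lower limit of the integrand in \eqref{grid} is at least $\ip{b_t}{Q_t}$. Fatou's lemma proves \eqref{dynHL}.
\end{proof}

\subsection{The Optimality System}

For $v>0$ put $I(v):=\inf\{x\ge0:g(x)\le v\}$. This function is non-increasing. It is convex, and hence continuous, because its epigraph $\{(v,x):x\ge0,\ g(x)\le v\}$ is convex. Moreover,
\[
g(I(v))\le v,\qquad I(v)\le(c/v)^{1/\gamma},\qquad I(0+)=\infty .
\]
Let $c_1:=c/\kappa_T$. The following problem is the Lagrangian problem of \cite{CX26}, with $y$ in place of a multiple of $\varrho_T$.

\begin{lemma}\label{terminal}
Let $L\ge1$, and let $y\in\sety$ be continuous with $\varrho_T/L\le y\le L\varrho_T$. Then
\begin{equation}\label{termprob}
\sup_{Q\in\setq}\int_0^1\big[\kappa_TV(T,Q(p),p)-y(p)Q(p)\big]\dd p
\end{equation}
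has a unique maximizer $Q^y$, and $I(c_1y)\le Q^y\le I(y/c_1)$. If functions $y^n$ of this kind, with the same $L$, converge pointwise to $y$, then $Q^{y^n}\to Q^y$ at the continuity points of $Q^y$.
\end{lemma}

\begin{proof}
By (V2), the function $x\mapsto\kappa_TV(T,x,p)-y(p)x$ is strictly increasing below $I(c_1y(p))$ and strictly decreasing above $I(y(p)/c_1)$. Both bounds belong to $\setq$. Truncating $Q$ between them keeps it in $\setq$ and raises the integrand wherever $Q$ is changed.

Between the bounds, the integrand is dominated by the integrable function $C(1+\varrho_T)(1+\varrho_T^{-1/\gamma})$, with $C$ independent of $y$. Helly's theorem and dominated convergence give a maximizer, and strict concavity gives uniqueness. The same domination shows that every subsequential limit of $Q^{y^n}$ maximizes \eqref{termprob}. This proves the last assertion.
\end{proof}

For any $(\lambda,\beta)$ as above, \eqref{mult} gives $\lambda e^{-\|\beta\|_\infty T}\varrho_T\le y_T\le\lambda\varrho_T$. We can therefore define
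\begin{equation}\label{xi}
h(z):=Q^{y_T}\big(F(T,z)\big),\qquad\xi(t,z):=\E\Big[\frac{\rho(T)}{\rho(t)}\,h\big(Z^{t,z}(T)\big)\Big].
\end{equation}
The \emph{optimality system} asks for $\lambda>0$ and a bounded Borel $\beta\ge0$ such that
\begin{equation}\label{system}
\begin{cases}
\lambda e^{-z}\beta(t,z)=k(t)\,V_x\big(t,\xi(t,z),F(t,z)\big)&\text{for a.e. }(t,z)\in(0,T)\times\R,\\[3pt]
\xi(0,0)=x_0 .
\end{cases}
\end{equation}
Formally, it couples the forward and backward equations
\[
F_t+\big(\beta+\tfrac12\big)F_z=\tfrac12F_{zz},\qquad\xi_t+\big(\beta-\tfrac12\big)\xi_z+\tfrac12\xi_{zz}=0,
\]
with the one-date problem \eqref{termprob} supplying the terminal condition. We use only the probabilistic form.

\begin{lemma}\label{onxi}
Let $K\ge0$ and $0\le\beta\le K$.
\begin{enumerate}
\item[(i)] We have $I(c_1e^{T}\lambda e^{-z})\le\xi(t,z)\le C(e^{z}/\lambda)^{1/\gamma}$, where $C$ may depend on $K$ but not on $\lambda$ or $\beta$.
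\item[(ii)] For $t<T$, the function $\xi(t,\cdot)$ is strictly increasing.
\item[(iii)] As $\beta$ varies and $\lambda$ ranges over a compact subset of $(0,\infty)$, the functions $\xi$ are equicontinuous at every point of $[0,T)\times\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{terminal} gives $I(c_1\lambda e^{-z})\le h(z)\le I(\lambda e^{-z}/c_1)$. With $\hat\rho:=\rho(T)/\rho(t)$, we have
\[
e^{-z-KT}\hat\rho\le e^{-Z^{t,z}(T)}\le e^{-z}\hat\rho .
\]
The upper bound follows from $I(v)\le(c/v)^{1/\gamma}$. For the lower bound, apply Jensen's inequality under the measure $\hat\rho\dd\bp$ and use $\E[\hat\rho^2]\le e^T$:
\[
\xi(t,z)\ge\E\big[\hat\rho\,I(c_1\lambda e^{-z}\hat\rho)\big]\ge I(c_1e^T\lambda e^{-z}).
\]

(ii) Under $\bq$, the drift in \eqref{sde} is $\beta-\frac12$. Take two independent diffusions with this drift, started at time $t$ from $z<z'$. Let the lower one follow the upper one after they first meet. By uniqueness in law this does not change its distribution, and the two paths are now ordered. The function $h$ is non-decreasing and, by the bounds above, not constant. The law of the independent pair is equivalent to that of a planar Brownian motion. So with positive probability the paths never meet and end at points where $h$ takes different values. Hence $\xi(t,z)<\xi(t,z')$.

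(iii) Let $t<s\le T$. By the Markov property and Girsanov's theorem,
\[
\xi(t,z)=\E\big[\mathcal E\,\xi(s,z+B(s)-B(t))\big],
\]
where $\mathcal E$ is a stochastic exponential over $[t,s]$ whose integrand is bounded by $K+1$. Since $\E[(\mathcal E-1)^2]\le C(s-t)$, part (i) gives
\[
\big|\xi(t,z)-\E[\xi(s,z+B(s)-B(t))]\big|\le Ce^{z/\gamma}\sqrt{s-t}.
\]
For fixed $s$, the expectation on the left is a Gaussian convolution of a function bounded by $Ce^{z/\gamma}$. It is therefore locally Lipschitz in $(t,z)$ on $\{t<s\}$, uniformly in $(\lambda,\beta)$. Choosing $s$ slightly larger than a given time proves equicontinuity there.
\end{proof}

\begin{prop}\label{exist}
The system \eqref{system} has a solution.
\end{prop}

\begin{proof}
Put $K:=c\,c_1e^T\|k\|_\infty$. Let $\mathscr B$ be the set of functions $0\le\beta\le K$ in $L^1([0,T]\times\R,e^{-|z|}\dd t\dd z)$. It is closed and convex. By Lemma~\ref{onxi}(i), we can choose $0<\lambda_-<\lambda_+$ such that, for every $\beta\in\mathscr B$, we have $\xi(0,0)>x_0$ when $\lambda=\lambda_-$ and $\xi(0,0)<x_0$ when $\lambda=\lambda_+$.

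Define $\Gamma(\lambda,\beta):=(\hat\lambda,\hat\beta)$ on $[\lambda_-,\lambda_+]\times\mathscr B$ as follows. The number $\hat\lambda$ is the point of $[\lambda_-,\lambda_+]$ nearest to $\lambda+\xi(0,0)-x_0$, and
\[
\hat\beta(t,z):=\lambda^{-1}e^{z}\,k(t)\,V_x\big(t,\xi(t,z),F(t,z)\big).
\]
Lemma~\ref{onxi}(i) gives $g(\xi(t,z))\le c_1e^T\lambda e^{-z}$. By (V2), $0\le\hat\beta\le K$, so $\Gamma$ maps its domain into itself. At a fixed point, $\lambda$ can be neither $\lambda_-$ nor $\lambda_+$, and hence $\xi(0,0)=x_0$. Thus every fixed point solves \eqref{system}. By Schauder's theorem, it remains to show that $\Gamma$ has relatively compact range and is continuous.

Take any sequence $(\lambda_n,\beta_n)$ in the domain. The corresponding processes $Z_n$ are tight, because the processes $Z_n-B$ are uniformly Lipschitz. Pass to a subsequence along which $\lambda_n$ and $\hat\lambda_n$ converge and $Z_n$ converges in law. The bounds \eqref{girs} are uniform in $n$. So for each $t>0$, the functions $F_n(t,\cdot)$ converge pointwise to a continuous, strictly increasing distribution function. By Lemma~\ref{onxi} and the Arzel\`a--Ascoli theorem, we may also assume that $\xi_n$ converges on $[0,T)\times\R$. By (V3), $\hat\beta_n(t,z)$ then converges for every $t\in(0,T)$ and all but countably many $z$. It therefore converges in $\mathscr B$, and the range is relatively compact.

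Now suppose that $(\lambda_n,\beta_n)\to(\lambda,\beta)$. For each $(t,z)$,
\[
\E\int_t^T|\beta_n-\beta|^2\big(s,z+B(s)-B(t)\big)\dd s\longrightarrow0 .
\]
So the Girsanov densities of the laws of $Z^{t,z}_n$, under $\bp$ and under $\bq$, converge in probability. They are bounded in $L^4$, so they converge in $L^2$. It follows that $F_n\to F$ for $t>0$, and that $y^n_T\to y_T$ pointwise. By Lemma~\ref{terminal} and monotonicity, $h_n\to h$ outside a countable set. Also $h_n(z)\le Ce^{z/\gamma}$. Hence $\xi_n\to\xi$ on $[0,T)\times\R$. By (V3) again, $\Gamma(\lambda_n,\beta_n)\to\Gamma(\lambda,\beta)$.
\end{proof}

\subsection{Optimality and Uniqueness}

We need one elementary fact about perturbed quantiles.

\begin{lemma}\label{deriv}
Let $X$ be integrable and atomless, with rank $U$. Let $N$ be bounded and $f\in L^1(0,1)$. Then
\[
\lim_{\ep\downarrow0}\frac1\ep\ip{f}{Q_{X+\ep N}-Q_X}=\E[f(U)N].
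\]
\end{lemma}

\begin{proof}
Since $|Q_{X+\ep N}-Q_X|\le\ep\|N\|_\infty$, it suffices to treat $f=\one_{(0,a)}$ with $a\in(0,1)$. Then $\ip{f}{Q_{X+\ep N}}$ is the minimum of $\E[\chi(X+\ep N)]$ over all $0\le\chi\le1$ with $\E[\chi]=a$. Let $\chi_\ep$ be a minimizer, with $\chi_0=\one_{\{U\le a\}}$. Comparing the two minimizers gives
\[
\E[\chi_\ep N]\le\frac1\ep\ip{f}{Q_{X+\ep N}-Q_X}\le\E[\chi_0N]
\]
and
\[
\E\big[|\chi_\ep-\chi_0|\,|X-Q_X(a)|\big]=\E[(\chi_\ep-\chi_0)X]\le\ep\|N\|_\infty .
\]
As $X$ is atomless, $\chi_\ep\to\chi_0$ in $L^1$. The claim follows.
\end{proof}

\begin{thm}[Optimal Solution to \eqref{problem}]\label{main}
Under the assumptions of Section~\ref{sec:pf} and \eqref{maturity}, the following hold for every $\alpha\in[0,1]$ and $x_0>0$.
\begin{enumerate}
\item[(i)] The system \eqref{system} has exactly one solution $(\lambda,\beta)$, with $\beta$ determined up to a null set.
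\item[(ii)] The process $\barx(t):=\xi(t,Z(t))$ is the wealth of an optimal portfolio for \eqref{problem}. This is the only optimal portfolio, up to $\mathrm{d}t\times\mathrm{d}\bp$-null sets.
\item[(iii)] If $0<S<T$ and $\bp(\tau\le S)>0$, then $\barx(S)$ is not a function of $W(S)$. In particular, it is not anticomonotonic with $\rho(S)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(\lambda,\beta)$ be any solution of \eqref{system}; one exists by Proposition~\ref{exist}. Change $\beta$ on a null set so that the first equation holds everywhere on $(0,T)\times\R$. By the Markov property, $\rho(t)\barx(t)=\E[\rho(T)h(Z(T))\mid\BF_t]$. So $\barx$ is the wealth of an admissible portfolio. Write $\barq$ for its flow. Then
\begin{equation}\label{foc}
\barq_T=Q^{y_T},\qquad b_t(p)=k(t)\,V_x\big(t,\barq_t(p),p\big)\quad(0<t<T).
\end{equation}
By Lemma~\ref{onxi}(ii), $\barx(t)$ is atomless for $0<t<T$, with rank $F(t,Z(t))$. The equality case of Proposition~\ref{integrated} gives
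\begin{equation}\label{equal}
\ip{y_S}{\barq_S}+\int_0^S\ip{b_t}{\barq_t}\dd t=\lambda x_0,\qquad0<S\le T .
\end{equation}

\emph{Step 1: $\barx$ is optimal.} Let $X$ be the wealth of any admissible portfolio, with flow $Q$. We use \eqref{foc}, together with the concavity of $V$ before $T$ and Lemma~\ref{terminal} at $T$, and then \eqref{dynHL} and \eqref{equal}:
\[
\calJ(Q)-\calJ(\barq)\le\int_0^T\ip{b_t}{Q_t-\barq_t}\dd t+\ip{y_T}{Q_T-\barq_T}\le0 .
\]
So $\barx$ is optimal. From now on, let $X$ be optimal too. By strict concavity, $Q_T=\barq_T$, and the set
\[
\calT:=\{t\in(0,T):X(t)\sim\barx(t)\}
\]
contains almost every $t$ with $k(t)>0$.

\emph{Step 2: a pathwise identity for the ranks of $X$.} For $t\in\calT$, the variable $X(t)$ is atomless, with rank $U(t):=F_{\barx(t)}(X(t))$. Define the continuous adapted process
\[
M(t):=\lambda-\int_{(0,t)\cap\calT}\frac{b_s(U(s))}{\rho(s)}\dd s .
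\]
Fix $S\in\calT$ and $E\in\BF_S$. The process $N(t):=\bq(E\mid\BF_t)$ is a self-financing wealth process with values in $[0,1]$. Apply \eqref{dynHL} to $X+\ep N$. By Step 1, \eqref{equal} holds at $S$ with $Q$ in place of $\barq$. Subtract that equality, divide by $\ep$ and let $\ep\downarrow0$. The difference quotients of the quantiles are bounded by one, so Lemma~\ref{deriv} and dominated convergence give
\[
\E\big[y_S(U(S))\one_E\big]+\int_{(0,S)\cap\calT}\E\big[b_t(U(t))N(t)\big]\dd t\le\lambda\,\bq(E).
\]
Since $N(t)=\E[\rho(S)\one_E\mid\BF_t]/\rho(t)$ for $t\le S$, this says that
\[
\E[y_S(U(S))\one_E]\le\E[\rho(S)M(S)\one_E].
\]
For $E=\Omega$ the two sides are $\ip{y_S}{1}$ and $\lambda-\int_0^S\ip{b_t}{1}\dd t$. They are equal, by the equality case of Proposition~\ref{integrated} for the constant wealth process $1$. As $E$ was arbitrary,
\begin{equation}\label{ident}
y_S(U(S))=\rho(S)M(S)\quad\text{almost surely, for every }S\in\calT .
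\end{equation}

\emph{Step 3: $X=\barx$.} Put $a(t):=\beta(t,z_t(U(t)))$ for $t\in\calT$, and $a(t):=0$ otherwise. By \eqref{ident} and Fubini's theorem, $\mathrm{d}M=-aM\dd t$. Hence $M>0$, and $Z':=-\log(\rho M/\lambda)$ satisfies
\[
\mathrm{d}Z'=\big(\tfrac12+a\big)\dd t+\dd B,\qquad Z'(0)=0 .
\]
For $t\in\calT$, \eqref{ident} gives $Z'(t)=z_t(U(t))$. For almost every $t\notin\calT$, we have $k(t)=0$ and so $\beta(t,\cdot)=0$. Thus $a(t)=\beta(t,Z'(t))$ almost everywhere, and $Z'$ solves \eqref{sde}. Pathwise uniqueness gives $Z'=Z$. For $t\in\calT$, the variables $X(t)$ and $\barx(t)$ now have the same rank and the same law, so they are equal.

Consequently, \eqref{super} and \eqref{equal} give
\[
\E[\Lambda(T)X(T)]\le\lambda x_0-\int_0^T\ip{b_t}{\barq_t}\dd t=\ip{y_T}{Q_T}.
\]
Since $\Lambda(T)$ is atomless, Lemma~\ref{rearr}(i) forces $X(T)=\barq_T(F(T,Z(T)))=\barx(T)$. The supermartingale $\rho X$ then has constant expectation, so $X=\barx$. As $\sigma$ is invertible, the two portfolios agree almost everywhere. This proves (ii).

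\emph{Step 4: the system has only one solution.} By (ii), every solution gives the same process $\barx$. By \eqref{foc}, it therefore gives the same functions $b_t$. It also gives the same ranks $F(t,Z(t))$ for $0<t<T$. Differentiating the objective in \eqref{termprob} along $(1+\ep)\barq_T$ at $\ep=0$ yields
\[
\ip{y_T}{\barq_T}=\kappa_T\int_0^1V_x\big(T,\barq_T(p),p\big)\barq_T(p)\dd p .
\]
Hence \eqref{equal} with $S=T$ determines $\lambda$. The last expression in \eqref{mult} then determines $\Lambda$, and so $Z$. Finally, $\beta(t,z_t(p))=b_t(p)/y_t(p)$ determines $\beta$. This proves (i).

\emph{Step 5: path dependence.} Suppose that $\barx(S)$ is a function of $W(S)$. By Lemma~\ref{onxi}(ii), so is
\[
A:=\int_0^S\beta(t,Z(t))\dd t=Z(S)-B(S)-S/2 .
\]
Since $k$ and $V_x$ are bounded, \eqref{system} gives $\beta(t,z)\le C\min\{1,e^z\}$. Also $Z\le B+C$. Therefore $A\le C\int_0^S\min\{1,e^{B(t)}\}\dd t$. Given $W(S)$, the process $B$ on $[0,S]$ is a Brownian bridge. So for every $\ep>0$, the last expression is below $\ep$ with positive conditional probability. It follows that $A=0$. But $\beta(t,\cdot)>0$ wherever $k(t)>0$, and $\int_0^Sk\dd t>0$, so $A>0$. This contradiction proves (iii).
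\end{proof}

\section{Two Examples}\label{sec:ex}

\subsection{Impact of a Random Market Price of Risk}

Completeness alone does not make the attainable flows convex. Take $m=1$, $T=2$ and a zero interest rate. Let $A:=\{W(1)>0\}$ and $G:=A^c\cap\{W(2)>W(1)\}$. Define
\[
\rho(1):=\tfrac12\one_A+\tfrac32\one_{A^c},\qquad\frac{\rho(2)}{\rho(1)}:=\one_A+\tfrac{2}{25}\one_G+\tfrac{48}{25}\one_{A^c\setminus G}.
\]
The positive martingale $\rho(t):=\E[\rho(2)\mid\BF_t]$ is a stochastic exponential. It is therefore the pricing kernel of a complete market with a random market price of risk.

One portfolio costs $1/4$ and has wealth $(\one_A,\one_A)$ at the dates $1$ and $2$. Another costs $3/4$ and has wealth $(\one_{A^c},25\cdot\one_G)$. Scale each to cost one, and average their quantiles with weights $1/4$ and $3/4$. A wealth process $X$ with these quantiles, or larger ones, would satisfy $\bp(D)\ge1/2$ and $\bp(E)\ge1/4$, where
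\[
D:=\{X(1)\ge2\},\qquad E:=\{X(2)\ge25\}.
\]

This is impossible with $X(0)=1$. Since $\rho(2)\ge1/2$ outside $G$, we have $\bp(E\setminus G)\le2/25$. Put $\chi:=2\,\bp(E\cap G\mid\BF_1)$. Then $\chi\le\one_{A^c}$, $\E[\chi]\ge17/50$ and $X(1)\ge\chi$. It follows that $X(1)\ge\chi+\one_D(2-\one_{A^c})$. Because $\rho(1)(2-\one_{A^c})\ge1$,
\[
1\ge\E[\rho(1)X(1)]\ge\tfrac32\cdot\tfrac{17}{50}+\tfrac12=\tfrac{101}{100},
\]
a contradiction.

\subsection{Impact of a Singular Maturity}

We return to the market of Section~\ref{sec:pf}, and show that the density assumption in \eqref{maturity} cannot simply be dropped.

\begin{prop}\label{nonexist}
Let $\alpha=1$ and let $u$ be weighted exponential. Let $\vartheta$ be bounded, non-constant and independent of $\tau$, with $x_0+\E[\vartheta]-\vartheta\ge0$. Put $t_n:=16^{1-n}T$ and $\bp(\tau=t_n)=2^{-n}$ for $n\ge1$. If $T$ is small enough, then \eqref{problem} has no optimal portfolio.
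\end{prop}

\begin{proof}
For a law $\mu$ on $[0,\infty)$, let $j(\mu)$ be the maximum of $\E[u(X+Y)]$ over $X\sim\mu$ and $Y\sim\vartheta$. Since $u$ is bounded on $[v_-,\infty)$, the functional $j$ is Lipschitz in total variation. It is weakly continuous by Lemma~\ref{rearr}(ii). Let $\mu^*$ be the law of $x_0+\E[\vartheta]-\vartheta$. Then
\[
\Delta:=j(\mu^*)-j(\delta_{x_0})=u(x_0+\E[\vartheta])-\E[u(x_0+\vartheta)]>0 .
\]
By Pinsker's inequality, changing a Brownian drift by at most one on $[0,t]$ changes the law by at most $\sqrt t$ in total variation. The investor can buy a payoff due at $t_n$ whose law under $\bq$ is $\mu^*$, and then hold the bond. Letting $n\to\infty$ shows that the value of \eqref{problem} is at least $j(\mu^*)$.

Suppose that $X$ is an optimal wealth process. Let $j_i$ be the value of $j$ at the law of $X(t_i)$, and put $a_n:=\sum_{i\ge n}2^{n-1-i}j_i$. Then $a_1$ is the optimal value, so $a_1\ge j(\mu^*)$. By continuity of $X$, $a_n\to j(\delta_{x_0})$.

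Fix $n$. The portfolio of $X$ is a functional of the $\bq$-Brownian motion $\widetilde W(t):=W(t)+\theta t$. Let $\widehat X$ be the wealth obtained by applying the same functional to the $\bq$-Brownian motion
\[
\widehat W(t):=4\widetilde W(t/16)\quad(t\le t_n),\qquad\widehat W(t):=\widehat W(t_n)+\widetilde W(t)-\widetilde W(t_n)\quad(t>t_n).
\]
Put $X'(t):=\widehat X(\min\{16t,t_n\})$ for $t\le t_n$, and $X'(t):=\widehat X(t)$ for $t>t_n$. This is the wealth of an admissible portfolio, which runs sixteen times faster at first and then waits until $t_n$. We have $X'(t_i)=\widehat X(t_i)$ for $i\le n$, and $X'(t_{i+1})=\widehat X(t_i)$ for $i\ge n$.

Under $\bp$, the process $\widehat W$ has drift $\theta/4$ before $t_n$ and $\theta$ afterwards. So the laws of $\widehat X$ and $X$ differ by at most $\sqrt{t_n}$ in total variation. Comparing $X'$ with the optimal process $X$ gives
\[
0\ge\sum_{i\ge n}2^{-i-1}(j_i-j_{i+1})-C\sqrt{t_n}=2^{-n}(a_n-a_{n+1})-C\sqrt{t_n},
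\]
with $C$ independent of $n$ and $T$. Thus $a_n-a_{n+1}\le4C2^{-n}\sqrt T$. Summing over $n$ yields $\Delta\le4C\sqrt T$, which is false for small $T$.
\end{proof}

\section{Concluding remarks}\label{sec:con}

In the Black--Scholes market, the linear inequalities \eqref{budget} do for a family of wealth distributions what \eqref{static} does for one. Criteria that are concave in the quantiles therefore lead to concave programs when they involve many dates. For the $\alpha$-robust investor of Section~\ref{sec:pf}, with a maturity satisfying \eqref{maturity}, the first-order conditions identify a unique global optimum, although the criterion need not be concave in the portfolio.

Several questions remain. We do not know the exact condition on $\kappa$ for an optimal portfolio to exist: finite support and \eqref{maturity} each suffice, and Proposition~\ref{nonexist} shows that some condition is needed. Limits on the Value-at-Risk or Expected Shortfall of wealth, as proposed in \cite{CX26}, are linear in the flow, but we have not shown that optimal portfolios exist when such limits are imposed at every date. Finally, we have not treated a maturity that depends on the market, in which case the criterion is no longer a function of the flow alone.

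\end{document}
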